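# Minimax Rates Free of the Number of SNPs for Semi-nonparametric Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kernel machine methods in imaging genetics regress an image on all the SNPs of a linkage disequilibrium block, but their known convergence rates deteriorate quickly with the number of SNPs. We show that the shared ancestry of haplotypes removes this dependence. We determine the minimax rates uniformly over the number of SNPs, the genotype frequencies and the within-subject covariance. For one block and $n$ subjects, a genetic effect of smoothness $r<3$ is estimable at the rate $n^{-2r/(2r+4)}$, as if there were four covariates. Smoothness then stops helping, and the rate is $n^{-3/5}$ for every $r>3$. For the Gaussian kernel the rate is $(\log n/n)^{2/3}$, against $n^{-2/3}$ for the linear kernel. We also find the exact logarithmic factor at the critical smoothness and treat any fixed number of blocks. Away from the critical smoothness, the same rates are minimax for a typical, densely sequenced population under the coalescent with recombination.

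*Key words and phrases:* Coalescent; Curse of dimensionality; Imaging genetics; Kernel machine; Minimax rate.

## 1. Introduction

Imaging genetics asks how inherited variation shapes the brain. Single-nucleotide polymorphisms (SNPs) have weak individual effects and may interact, so neighboring SNPs are often analyzed together through a kernel (Liu et al., 2007; Wu et al., 2011). Li et al. (2024) brought this approach to functional responses with the semi-nonparametric varying coefficient (SVC) model

$$y_i(s)=h(x_i,s)+z_i^T\gamma(s)+\epsilon_i(s),\qquad i=1,\dots,n. \tag{1.1}$$

Here $y_i$ is an imaging trait recorded at $s_1,\dots,s_m$, the vector $x_i$ holds $q$ SNPs, and $z_i$ holds $p$ clinical covariates. They fitted (1.1) to each linkage disequilibrium (LD) block in the Alzheimer's Disease Neuroimaging Initiative (ADNI) study.

Whether a nonparametric function of so many SNPs can be learned remained unclear. For kernels with polynomial eigenvalue decay of order $r$, their rate is $(nm)^{-2r/(2r+q+1)}+n^{-1}$. For exponential decay it carries a factor $\{\log(nm)\}^{(q+1)/r}$. Both rates treat $q$ as fixed, and the block in their simulation already has $q=72$. They acknowledge the curse of dimensionality and suggest reducing the number of features first. We ask what can be achieved uniformly in $q$.

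Existing theory does not answer this question. The classical rate for smoothness $r$ is $n^{-2r/(2r+q)}$ (Stone, 1982). An intrinsic dimension can replace $q$ in the exponent (Bickel and Li, 2007; Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021), but the constants still depend on $q$. Nearest neighbor bounds avoid this dependence and cover only $r\le1$ (Kulkarni and Posner, 1995). Minimax theory for kernel regression takes the eigenvalues as given (Blanchard and Mücke, 2016), and random matrix analyses of polygenic prediction take the LD spectrum as given (Zhao and Zhu, 2019).

Genetics supplies the missing structure. Haplotype trees have long been used in association studies (Templeton et al., 1987), and the limited dimension of genotype data is well documented (Pocrnic et al., 2019). Evans (2000) showed that Kingman's coalescent is one-dimensional as a metric space. For linear functions, such covering information is known to control complexity (Ball and Pajor, 1990; Lifshits and Linde, 2011). The difficulty lies with nonlinear functions, for which even one local Taylor polynomial has a number of coefficients that grows as a power of $q$.

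This paper makes four contributions. (i) We bound the Kolmogorov widths of Hölder and kernel classes on genotypes, for every genotype distribution and with constants free of $q$. (ii) We derive matching upper and lower risk bounds for every smoothness. A region of $B$ blocks behaves like $4B$ covariates, but smoothness beyond $2B+1$ brings no gain. This saturation has no counterpart in the fixed-dimensional theory above. (iii) We show that Gaussian kernel ridge regression is minimax over its class and is slower than linear regression by only a logarithmic factor. (iv) We show that the rates are typical under the neutral coalescent with recombination. All proofs are in the Supplementary Material below.

## 2. Estimation Procedure

Consider a region of $B$ blocks with $q$ SNPs in total. SNP $u$ has a weight $w_u>0$, and the $u$th coordinate of $x$ is $w_u^{1/2}$ times its allele count. A common choice is $w_u=1/q$. Haplotypes are coded in the same way, with zeros outside their block. A subject carries two haplotypes in each block, so

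$$x=a_1+\dots+a_P,\qquad P=2B. \tag{2.1}$$

Only the sum $x$ is observed.

Write $|\cdot|$ for the Euclidean norm. The norm of a multilinear form is its supremum over unit vectors. We study three kinds of classes $\mathcal F$ of functions on $\mathbb R^q$.

- For $r>0$ and $\ell=\lceil r\rceil-1$, the Hölder ball $\mathcal C^r$ consists of all $F$ with $\|\nabla^lF(x)\|\le1$ for $0\le l\le\ell$ and $\|\nabla^\ell F(x)-\nabla^\ell F(x')\|\le|x-x'|^{r-\ell}$.
- For an integer $k\ge1$, $\mathcal K_k$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of $(1+x^Tx')^k$.
- $\mathcal K_\infty$ is the unit ball of the RKHS of $\exp(-\tau|x-x'|^2/2)$, with $\tau>0$ fixed.

We require $h(\cdot,s)\in\mathcal F$ and $|\gamma(s)|\le1$ for every $s$. When the location kernel satisfies $K_s(s,s)\le1$, this covers the unit ball of the tensor product space $\mathcal H_x\otimes\mathcal H_s$ used by Li et al. (2024). The target is $\mu(x,z,s)=h(x,s)+z^T\gamma(s)$.

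To estimate $\mu$ at $(x_0,z_0)$, append this point to the sample. Let $\mathcal M\subset\mathbb R^{n+1}$ be the set of vectors $(F(x_i)+z_i^T\gamma)_{i=0}^n$ with $F\in\mathcal F$ and $|\gamma|\le1$. Over square matrices $H$ with zero diagonal, solve

$$\Xi=\min_H\Big\{\|H\|_F^2+\sup_{v\in\mathcal M}|v-Hv|^2\Big\},\qquad\text{and set}\qquad \widehat\mu(x_0,z_0,s)=\sum_{i=1}^nH_{0i}\,y_i(s). \tag{2.2}$$

The criterion is strictly convex, so the minimizer is unique. The estimator is linear in the responses and needs no phasing, genealogy or block boundaries. Treating the query point symmetrically with the sample follows Forster and Warmuth (2002).

For a kernel class with kernel $K_x$, we also consider ordinary kernel ridge regression. At each $s$, the estimator $\widehat\mu_\lambda$ minimizes $n^{-1}\sum_i\{y_i(s)-f(x_i,z_i)\}^2+\lambda\|f\|^2$ over the RKHS of $K_x(x,x')+z^Tz'$.

## 3. Linear Approximation

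This section isolates the one property of haplotypes that the upper bounds use. For $A\ge1$, call a finite set $E\subset\mathbb R^q$ *$A$-regular* if $|a|^2\le A$ on $E$ and, for every $0<\delta\le1$, at most $A/\delta^2$ balls of radius $\delta$ cover $E$. The union of an $A_1$-regular set and an $A_2$-regular set is $(A_1+A_2)$-regular.

**Proposition 1.** *Suppose that the haplotypes of a block descend from one ancestor, through a history with one mutation per SNP and $R$ recombination events. Let $W$ be the total weight of the SNPs. Then the haplotypes form an $(R+1+2W)$-regular set.*

The proposition allows any demography and any selection. We have $W\le1$ when $w_u=1/q$. The total weight also stays bounded when common SNPs are standardized and then divided by $q^{1/2}$.

For a probability measure $\nu$, the Kolmogorov width is

$$d_N(\mathcal F,\nu)=\inf_{\dim V\le N}\ \sup_{F\in\mathcal F}\ \inf_{G\in V}\|F-G\|_{L_2(\nu)}.$$

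For a kernel class, $d_N^2$ is the $(N+1)$th eigenvalue of the kernel under $\nu$. Put $\bar r=\min(r,P+1)$ and $\bar k=\min(k,P)$, and define two sequences.

| Class | Squared width $\kappa_N$ | Risk $\psi_n$ |
|---|---|---|
| $\mathcal C^r$, $r\ne P+1$ | $N^{-\bar r/P}$ | $n^{-\bar r/(\bar r+P)}$ |
| $\mathcal C^{P+1}$ | $N^{-(P+1)/P}\log^2(eN)$ | $n^{-(P+1)/(2P+1)}\{\log(en)\}^{2P/(2P+1)}$ |
| $\mathcal K_k$, $1\le k\le\infty$ | $N^{-2}\{\log(eN)\}^{2(\bar k-1)}$ | $n^{-2/3}\{\log(en)\}^{2(\bar k-1)/3}$ |

In each row, $\psi_n\asymp\min_N(\kappa_N+N/n)$. Constants $c$ and $C$ may change from line to line and may depend on $B,p,r,k,\tau$. They never depend on $q$, $m$ or $n$.

**Theorem 1.** *Let $E$ be $A$-regular, and let $\nu$ be any probability measure on the $P$-fold sum $E+\dots+E$. Then $d_N^2(\mathcal F,\nu)\le CA^C\kappa_N$ for all $N\ge1$.*

The proof expands $F(a_1+\dots+a_P)$ into mixed differences over nested nets of haplotypes, as in the sparse grids of Smolyak (1963). Uniform bounds on these differences stop improving at $r=P$. We go further by writing each difference as a sum of terms that are linear in a single haplotype increment. Such terms have small widths under every measure.

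## 4. Theoretical Properties

We turn to rates of convergence, under two assumptions.

**Assumption 1.** *The pairs $(x_i,z_i)$, $i=0,\dots,n$, are independent with a common law $Q$, and $|z_i|\le1$. The haplotypes of each block lie in an $A$-regular set.*

**Assumption 2.** *The error processes are independent of each other and of the covariates, with $\mathbb E\epsilon_i(s)=0$ and $\mathbb E\epsilon_i^2(s)\le1$.*

Assumption 1 permits rare variants, inbreeding, stratification and dependence between blocks. Assumption 2 permits any within-subject dependence. Let $\mathcal R_n(\widehat\mu;\mathcal F,Q)$ be the supremum of

$$m^{-1}\sum_{j=1}^m\mathbb E\{\widehat\mu(x_0,z_0,s_j)-\mu(x_0,z_0,s_j)\}^2$$

over the allowed $h$, $\gamma$ and error laws. Let $\mathcal R_n^*(\mathcal F,Q)$ be its infimum over all estimators, including those that know $Q$.

**Theorem 2.** *Let $\mathcal F$ be any of the classes above, and suppose that Assumption 2 holds.*

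*(i) Under Assumption 1, the estimator (2.2) satisfies $\mathcal R_n(\widehat\mu;\mathcal F,Q)\le CA^C\psi_n$ for all $q$, $m$ and $n$.*

*(ii) For $\mathcal F=\mathcal K_k$, the same bound holds for $\widehat\mu_\lambda$ with $\lambda=\psi_n$.*

*(iii) For every $n$ there is a law $Q$ satisfying Assumption 1 with $A=2$ such that $\mathcal R_n^*(\mathcal F,Q)\ge c\psi_n$ for all $m$. It has random mating and no recombination within blocks.*

**Example 1.** Take one block and a Hölder class. The minimax rate is

$$n^{-2r/(2r+4)}\quad(r<3),\qquad n^{-3/5}(\log n)^{4/5}\quad(r=3),\qquad n^{-3/5}\quad(r>3).$$

For $r>3$, the hardest functions are bilinear interactions between the two haplotypes. The genotypes have covering numbers of order at most $\delta^{-4}$. Hence the dependence on $q$ in the intrinsic dimension bounds of Section 1 cannot be removed in general.

**Example 2.** Take one block and a kernel class. The rate is $n^{-2/3}$ for the linear kernel. It is $(\log n/n)^{2/3}$ for the quadratic kernel, for every higher polynomial kernel and for the Gaussian kernel. The latter is the rate for a tensor product of two first-order Sobolev spaces (Lin, 2000). Uniformly in $q$, therefore, the Gaussian kernel has polynomial eigenvalue decay on genotypes, and its effective dimension is $O\{\lambda^{-1/2}\log(1/\lambda)\}$.

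**Example 3.** Take $B$ interacting blocks. The Gaussian kernel has rate $n^{-2/3}(\log n)^{(4B-2)/3}$. Every Hölder class with $r>2B+1$ has rate $n^{-(2B+1)/(4B+1)}$, which is faster than $n^{-1/2}$ for all $B$.

The lower bounds already hold in the submodel

$$y_i(s)=\{F(x_i)+\xi_i\}\varphi(s),\qquad \xi_i\sim N(0,1), \tag{4.1}$$

for any known profile with $|\varphi|\le1$ and $m^{-1}\sum_j\varphi^2(s_j)\ge c$. Smoothness in $s$ and denser imaging thus do not improve the rates when subjects have random effects of this kind. In particular, the rate $n^{-1}$ that Li et al. (2024) give for dense designs cannot hold uniformly in $q$.

Some restriction on the haplotypes is necessary. With $w_u=1/q$ and $q$ large, there are arbitrarily many genotypes at mutual distance at least $1/2$. Placing a bump on each and applying Lemma S2 shows that no estimator is uniformly consistent over $\mathcal C^r$.

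Theorem 2(iii) uses a specially built population, so we next consider the standard one. Independently in each block, generate $N_0$ haplotypes from the neutral coalescent with recombination parameter $\rho\ge0$ and infinite-sites mutation parameter $\theta\ge1$. Count derived alleles at all segregating sites and take $w_u=1/\theta$, so that two haplotypes have expected squared distance one. Subjects draw their haplotypes independently and uniformly from this population, and $|z_i|\le1$. The law $Q$ is now random.

**Theorem 3.** *For every $\eta>0$ there are constants $c$ and $C$, depending also on $\eta$ and $\rho$ but not on $\theta$ or $N_0$, such that each of the following holds with probability at least $1-\eta$.*

*(i) The estimator (2.2) satisfies $\mathcal R_n(\widehat\mu;\mathcal F,Q)\le C\psi_n$.*

*(ii) If $n\ge C$, $\min(\theta,N_0)\ge n^{1/2}$ and $\mathcal F\ne\mathcal C^{P+1}$, then $\mathcal R_n^*(\mathcal F,Q)\ge c\psi_n$.*

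When $\rho>0$, the number of recombination events in the history diverges with $N_0$, yet the rates are unchanged. For $\mathcal C^{P+1}$, our proof of (ii) gives the lower bound without its logarithmic factor.

## 5. Discussion

The difficulty of nonparametric regression on genotypes is governed by the number of blocks and their recombination history. Adding SNPs of bounded total weight cannot make it worse than the rates in Theorem 2. This supports applying a Gaussian kernel to a whole block without first selecting features.

The results have limits. In the setting of Proposition 1 with $W$ bounded, inequality (S3.2) gives the risk bound $C(R+1)^{4B/3}\psi_n$. Megabase blocks such as those in the ADNI analysis contain many recombination events, so this bound need not be small at that sample size. The lower bounds require $q$ to grow with $n$. We give no efficient algorithm for (2.2) over Hölder classes, and we do not study testing.

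## Supplementary Material

### S1. Proof of Proposition 1

Delete both parental edges of every recombinant. A forest of at most $R+1$ trees remains. Let the length of an edge be the total weight of its mutations. The forest has length at most $W$, and within a tree $|a-a'|^2$ is at most the path length.

In each tree, take a maximal set of haplotypes whose mutual path lengths exceed $\delta^2$. If it has more than one element, their neighborhoods of radius $\delta^2/2$ in the tree are disjoint, and each has length at least $\delta^2/2$. We have therefore chosen at most $R+1+2W/\delta^2$ points, and the Euclidean balls of radius $\delta$ around them cover the haplotypes. Finally, $|a|^2\le W$. ∎

### S2. Proof of Theorem 1

Fix one decomposition $\mathbf a=(a_1,\dots,a_P)\in E^P$ of each genotype, so that functions of $\mathbf a$ are functions of $x$. For a function $U(F,\mathbf a)$, define

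$$\|U\|_*=\inf\Big\{\sup_F\|\Theta_F\|\,\sup_{\mathbf a}\|\Psi_{\mathbf a}\|:\ U(F,\mathbf a)=\langle\Theta_F,\Psi_{\mathbf a}\rangle\text{ in some Hilbert space}\Big\}.$$

This is the classical factorization norm (see Linial et al., 2007). We use its triangle inequality and two further facts.

**(F1)** Suppose that $U(F,\mathbf a)=\langle\vartheta,u\rangle$, where $u$ depends only on $\mathbf a$, and $\vartheta$ depends only on $F$ and on a label of $\mathbf a$ taking at most $T$ values. Then $\|U\|_*\le T^{1/2}\sup|\vartheta|\sup|u|$. To see this, stack the $T$ vectors $\vartheta$ and put $u$ in the position of its label.

**(F2)** For each $N\ge0$, some space of dimension at most $N$ is within $L_2(\nu)$-distance $2\|U\|_*(N+1)^{-1/2}$ of every $U(F,\cdot)$. Indeed, the operator $\Theta\mapsto\langle\Theta,\Psi_\cdot\rangle$ has Hilbert–Schmidt norm at most $\sup\|\Psi_{\mathbf a}\|$, which bounds its $(N+1)$th singular value accordingly.

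#### S2.1 Hölder classes

The set $E/A$ is 1-regular, and $F(A\,\cdot)\in A^r\mathcal C^r$. We may therefore assume $A=1$.

Let $E_0=\{0\}$, and let $E_j$ be the centers of a minimal cover of $E$ of radius $2^{-j/2}$, so that $|E_j|\le2^j$. For large $j$ take $E_j=E$. Give each point of $E_j$ a nearest parent in $E_{j-1}$. Following parents from $a\in E$ defines points $\pi_ja\in E_j$ with $|\pi_ja-\pi_{j-1}a|\le3\cdot2^{-j/2}$. The point $\pi_ja$ determines $\pi_la$ for $l\le j$.

Put $\pi_{-1}a=0$ and $\Delta_uF=F(\cdot+u)-F$. For $\mathbf j\in\{0,1,\dots\}^P$, write $c_i=\pi_{j_i}a_i$ and $u_i=c_i-\pi_{j_i-1}a_i$. Telescoping in each haplotype gives the finite expansion

$$F(a_1+\dots+a_P)=\sum_{\mathbf j}U_{\mathbf j}(F,\mathbf a),\qquad U_{\mathbf j}=\Big(\prod_{i:\,j_i\ge1}\Delta_{u_i}\Big)F\Big(\sum_i\pi_{j_i-1}a_i\Big).$$

Let $L=\sum_ij_i$, $\omega=\max_ij_i-\min_ij_i$ and $b=\bar r/(2P)$. The term $U_{\mathbf j}$ depends on $\mathbf a$ only through $(c_1,\dots,c_P)$, which takes at most $2^L$ values.

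For at most $P$ vectors $v_i$ of bounded length,

$$\Big|\Big(\prod_i\Delta_{v_i}\Big)F\Big|\le C\prod_i|v_i|^{t_i}\qquad\text{if }F\in\mathcal C^r,\quad 0\le t_i\le1,\quad \sum_it_i\le r. \tag{S2.1}$$

To prove this, integrate along the $\ell$ shortest vectors, or along all of them if there are fewer. Apply the Hölder condition to the next shortest, and the triangle inequality to the rest. Up to a constant, this allocation gives the smallest product allowed in (S2.1).

**Lemma S1.** *There is $\eta>0$ such that $\|U_{\mathbf j}\|_*\le C2^{L(1/2-b)-\eta\omega}$, with an extra factor $1+L$ when $r=P+1$. If $r\le P$, then also $|U_{\mathbf j}|\le C2^{-bL}$.*

*Proof.* The second claim is (S2.1) with $t_i=r/P$. For the first, assume $j_1\le\dots\le j_P$ and $j_P\ge1$. Write $J=2^{j_1}$, $K=2^{j_P}$ and $D=2^L$. Note that $K\ge D^{1/P}2^{\omega/P}$.

*Case 1: $r<P$.* Starting from $t_i=r/P$, increase $t_P$ and decrease $t_1$ by a small amount $2\eta$. This gives $|U_{\mathbf j}|\le C2^{-bL-\eta\omega}$. Apply (F1) with $D$ labels.

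*Case 2: $P\le r\le P+1$.* Define

$$G(y)=\Big(\prod_{i<P:\,j_i\ge1}\Delta_{u_i}\Big)F\Big(\sum_{i<P}\pi_{j_i-1}a_i+y\Big).$$

This function depends on $\mathbf a$ through $(c_1,\dots,c_{P-1})$, which takes at most $D/K$ values, and $U_{\mathbf j}=G(c_P)-G(c_P-u_P)$. Put $\beta=(P+1-r)/2$. The directional derivatives of $F$ lie in $\mathcal C^{r-1}$. Applying (S2.1) to them gives $|\nabla G(0)|\le C(D/K)^{-1/2}$ and, for bounded $|y-y'|$,

$$|\nabla G(y)-\nabla G(y')|\le C(D/K)^{-1/2}\min\{|y-y'|^{r-P},\ J^{\beta}|y-y'|\}. \tag{S2.2}$$

The first bound puts the exponent $r-P$ on $y-y'$, and the second puts it on $u_1$. All other exponents equal one. Now write

$$U_{\mathbf j}=\langle\nabla G(0),u_P\rangle+\sum_{l=1}^{j_P-1}\langle\nabla G(\pi_la_P)-\nabla G(\pi_{l-1}a_P),u_P\rangle+\mathrm{Rem}.$$

The coefficient of $u_P$ in term $l$ has at most $2^lD/K$ labels. By (F1) and (S2.2), that term has norm at most $CK^{-1/2}\min(2^l,J)^\beta$. The first term obeys this bound with $l=0$. Also $|\mathrm{Rem}|\le C(D/K)^{-1/2}J^\beta K^{-1}$, so (F1) with $D$ labels gives $\|\mathrm{Rem}\|_*\le CK^{-1/2}J^\beta$.

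If $r<P+1$, summing gives

$$\|U_{\mathbf j}\|_*\le C(1+\omega)K^{-1/2}J^\beta=C(1+\omega)2^{-\beta\omega}K^{(P-r)/2}\le C(1+\omega)2^{-\beta\omega}D^{1/2-b}.$$

If $r=P+1$, it gives

$$\|U_{\mathbf j}\|_*\le C(1+j_P)K^{-1/2}. \tag{S2.3}$$

This suffices, since $K^{-1/2}\le D^{1/2-b}2^{-\omega/(2P)}$ when $\bar r=P+1$.

*Case 3: $r>P+1$.* By inclusion of the classes up to a constant, we may take $r=P+1+\beta$ with $0<\beta<1$. It suffices to prove

$$\|U_{\mathbf j}\|_*\le C(1+\omega)K^{-1/2}. \tag{S2.4}$$

If $j_1=0$, this follows from (S2.3). Otherwise,

$$U_{\mathbf j}=\int_{[0,1]^P}\nabla^PF(y)[\mathbf u]\,dt,$$

where $\mathbf u=(u_1,\dots,u_P)$, $y=\sum_iy_i$ and $y_i=\pi_{j_i-1}a_i+t_iu_i$. We bound the integrand for fixed $t$.

Set $y_{i,l}=\pi_la_i$ for $l<j_i$ and $y_{i,l}=y_i$ for $l\ge j_i$. This point is determined by $\pi_{\min(l,j_i)}a_i$. Put $y^{(l)}=\sum_iy_{i,l}$, $T_{-1}=0$ and

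$$T_l=\nabla^PF(y^{(l)})[\mathbf u]+\nabla^{P+1}F(y^{(l)})[\mathbf u,y-y^{(l)}].$$

The integrand is $T_{j_P}$. By Taylor's formula,

$$T_l-T_{l-1}=\Big\{\mathsf A_l[\mathbf u]+\sum_{i<P}\mathsf B_l[\mathbf u,y_i-y_{i,l}]\Big\}+\sum_{l'=l+1}^{j_P}\mathsf B_l[\mathbf u,y_{P,l'}-y_{P,l'-1}].$$

The forms $\mathsf A_l$ and $\mathsf B_l$ depend only on $F$, $y^{(l)}$ and $y^{(l-1)}$. They satisfy $\|\mathsf A_l\|\le C2^{-l(1+\beta)/2}$ and $\|\mathsf B_l\|\le C2^{-l\beta/2}$.

The expression in braces is linear in $u_P$, with label $(c_1,\dots,c_{P-1},\pi_la_P)$. By (F1), its norm is at most $CK^{-1/2}2^{-l\beta/2}$. We bound term $l'$ of the last sum in two ways.

- It is linear in $u_P$, with label $(c_1,\dots,c_{P-1},\pi_{l'}a_P)$. There are at most $2^{l'}D/K$ labels, so its norm is at most $CK^{-1/2}2^{-l\beta/2}$.
- It is linear in $u_1$, with label $(\pi_{\min(l,j_1)}a_1,c_2,\dots,c_P)$. There are at most $2^lD/J$ labels, so its norm is at most $CJ^{-1/2}2^{-l\beta/2}2^{-(l'-l)/2}$.

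Use the first bound for $l'-l\le\omega$ and the second otherwise. Since $K=2^\omega J$, we obtain $\|T_l-T_{l-1}\|_*\le C(1+\omega)K^{-1/2}2^{-l\beta/2}$. Summing over $l$ proves (S2.4). ∎

We now allocate dimensions. Fix an integer $L_0\ge0$ and write $t=L-L_0$. Let $\zeta=b-1/2$ if $b>1/2$, and $\zeta=1$ otherwise. Approximate $U_{\mathbf j}$ by a space of dimension at most

$$N_{\mathbf j}=\min\{2^L,\ \lfloor2^{L_0-\eta\omega-\zeta t_+}\rfloor\}.$$

At most $(1+\omega)^P$ indices share a given pair $(t,\omega)$, so $\sum_{\mathbf j}N_{\mathbf j}\le C2^{L_0}$. If $t\le-\eta\omega$, then $N_{\mathbf j}=2^L$ and there is no error. Otherwise (F2) and Lemma S1 bound the error by

$$C2^{-bL_0}\,2^{t(1/2-b)+\zeta t_+/2-\eta\omega/2}. \tag{S2.5}$$

Suppose first that $b>1/2$. Since $b\le3/4$, the last factor in (S2.5) is at most $2^{-\eta\omega/4-\zeta t_+/2}$. Suppose next that $b\le1/2$. That factor is then at most $2^{-\eta\omega/4}$ for $t\le\eta\omega/4$, and for larger $t$ we use $|U_{\mathbf j}|\le C2^{-bL_0-bt}$ instead.

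In both cases the errors sum to at most $C2^{-bL_0}$, with an extra factor $1+L_0$ when $r=P+1$. This proves the theorem for $\mathcal C^r$.

#### S2.2 Kernel classes

Cover $E$ by at most $A$ unit balls. This splits the genotypes into at most $A^P$ groups, which we approximate separately. Translation by $x_*$ is an isometry of the Gaussian RKHS and has norm at most $(1+|x_*|)^k$ on the polynomial RKHS. At a cost of $CA^C$, we may thus assume that $E$ lies in the unit ball and has $2^{-j/2}$-nets $E_j$ of size at most $CA2^j$.

We claim that every $F\in\mathcal K_k$ has the form

$$F(x)=g(x)\langle\Theta_F,\phi_1\otimes\dots\otimes\phi_{\bar k}\rangle,\qquad\|\Theta_F\|\le1,$$

where $g(x)=e^{-\tau|x|^2/2}$ for the Gaussian kernel and $g=1$ otherwise. For $k<P$, take $\phi_i=(1,x)$.

For $k\ge P$, put $\tau=k$ if $k$ is finite. Then $(1+x^Tx')^k\preceq e^{\tau x^Tx'}$ in the positive semidefinite order. The kernel

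$$P\sum_ia_i^Ta_i'-x^Tx'=\sum_{i<l}(a_i-a_l)^T(a_i'-a_l')$$

is positive semidefinite. The Schur product theorem therefore gives $e^{\tau x^Tx'}\preceq\prod_ie^{P\tau a_i^Ta_i'}$. Domination of kernels implies inclusion of their unit balls. The claim follows with $\phi_i=\phi(a_i)$, where

$$\phi(a)=\bigoplus_{l\ge0}\{(P\tau)^l/l!\}^{1/2}a^{\otimes l}.$$

On bounded sets, $\phi$ is bounded and Lipschitz with constants free of $q$.

In either case, the nets generate nested spaces $S_j$ of dimension at most $CA2^j$ that are within $C2^{-j/2}$ of every $\phi_i$. Hence $\phi_i=\sum_j\phi_{i,j}$, with $\phi_{i,j}\in S_j\ominus S_{j-1}$ and $\|\phi_{i,j}\|^2\le C2^{-j}$.

Expand the tensor product and put $N=2^LL^{\bar k-1}$. The terms with $\sum_ij_i\le L$ span a function space of dimension at most $CA^CN$. The remaining terms are mutually orthogonal, with total squared norm at most $C2^{-L}L^{\bar k-1}$. By (F2), a further $N$ dimensions reduce the squared error to $C4^{-L}\asymp\kappa_N$. For widths of small order, use $F^2\le CA^C$. ∎

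### S3. Proof of Theorem 2(i) and (ii)

By uniqueness, the minimizer in (2.2) is equivariant under permutations of the $n+1$ subjects. Its diagonal is zero, so row $i$ predicts subject $i$ from the others. Exchangeability and Assumption 2 give $\mathcal R_n\le\mathbb E\,\Xi/(n+1)$.

Consider any list of $n'$ subjects whose haplotypes lie in an $A$-regular set. Apply Theorem 1 to their empirical measure, and add the $p$ covariate vectors to the resulting space. Let $S$ be the projection on this space, and take $H=S-\operatorname{diag}S$. Then $\|H\|_F^2\le N+p$, and

$$|v-Hv|^2\le2|v-Sv|^2+2(N+p)\max_iv_i^2\le CA^C(n'\kappa_N+N)$$

for $v\in\mathcal M$. Optimizing over $N$ gives

$$\Xi\le CA^Cn'\psi_{n'}. \tag{S3.1}$$

This proves (i), because the haplotypes of all blocks together form a $BA$-regular set.

We record an extension. Suppose that the haplotypes are partitioned into families $\alpha$, where family $\alpha$ is $A_\alpha$-regular. Let $f_{\boldsymbol\alpha}$ be the probability that a subject's haplotypes belong to the families $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_P)$. Group the subjects by $\boldsymbol\alpha$, take $H$ block diagonal, and apply (S3.1) to each group. We have $n'\psi_{n'}\le(n'/n)^{1/3}n\psi_n$ for $n'\le n$. Jensen's inequality then gives

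$$\mathcal R_n(\widehat\mu;\mathcal F,Q)\le C\psi_n\sum_{\boldsymbol\alpha}f_{\boldsymbol\alpha}^{1/3}\prod_{i=1}^PA_{\alpha_i}^C. \tag{S3.2}$$

For (ii), let $G$ be the Gram matrix of all $n+1$ subjects, let $S=G(G+n\lambda I)^{-1}$, and let $v$ be the vector of their means at $s$. By the leave-one-out identity, the error of $\widehat\mu_\lambda$ at subject 0 is

$$(1-S_{00})^{-1}\Big\{(Sv-v)_0+\sum_{i\ge1}S_{0i}\epsilon_i(s)\Big\}.$$

Here $(1-S_{00})^{-1}\le1+G_{00}/(n\lambda)\le CA^C$. The mean function has squared RKHS norm at most 2, so $|Sv-v|^2\le n\lambda/2$. Theorem 1 gives

$$\|S\|_F^2\le p+1+CA^C\sum_{N\ge1}\min(1,\kappa_N/\lambda)\le CA^Cn\psi_n.$$

Exchangeability completes the proof. ∎

### S4. Lower bounds and proof of Theorem 2(iii)

We work in (4.1). Project an estimator on $\varphi$ and average it over $z_0$ given $x_0$. This reduces the problem to estimating $F$ in the norm $\|\cdot\|$ of $L_2(Q)$ from the observations $F(x_i)+\xi_i$. In this section, derived constants may depend on the constant $c$ in the hypotheses.

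**Lemma S2.** *Let $D\ge40$ and $\Omega\subset\{\pm1\}^D$ with $|\Omega|\ge2^{D-1}$. Suppose that the functions $F_\sigma\in\mathcal F$, $\sigma\in\Omega$, satisfy*

$$\|F_\sigma-F_{\sigma'}\|^2\ge c\,\varepsilon^2d_H(\sigma,\sigma')/D,\qquad|\Omega|^{-1}\sum_\sigma\|F_\sigma\|^2\le\varepsilon^2/c,$$

*where $d_H$ is the Hamming distance. Then $\mathcal R_n^*\gtrsim\min(\varepsilon^2,D/n)$.*

*Proof.* Shrink the functions if necessary so that $n\varepsilon^2/(2c)\le D/32$. For $\sigma$ uniform on $\Omega$, the mutual information between $\sigma$ and the data is at most $D/32$. A Hamming ball of radius $D/4$ has prior mass at most $2e^{-D/8}$. By Fano's inequality, any $\widehat\sigma$ is within $D/4$ of $\sigma$ with probability at most

$$\frac{D/32+\log2}{D/8-\log2}\le\frac12.$$

Apply this to the $F_{\widehat\sigma}$ nearest to a given estimator. ∎

We use two standard tools. The first is a smooth radial cutoff $\chi$ that equals 1 on $|y|\le1/4$ and 0 on $|y|\ge1/2$. Its derivatives have norms bounded independently of the dimension. The second concerns a $P$-linear form on $\mathbb R^J$ with independent random signs as coefficients. Its norm is at most $CJ^{1/2}$ with probability at least $1-e^{-J}$. This follows from Hoeffding's inequality on a product of $1/(2P)$-nets of the sphere.

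Say that a haplotype law has a *$J$-star with constant $c$* if there are orthonormal vectors $e_1,\dots,e_J$ supported in its block, and a number $\delta\ge(c/J)^{1/2}$, such that

$$\Pr(\Pi a=\delta e_j,\ |a|^2\le1/c)\ge c/J\quad(j\le J),\qquad\mathbb E|\Pi a|^{2P}\le c^{-1}J^{-P}.$$

Here $\Pi$ is the projection on their span. These conditions force $\delta^2\asymp1/J$.

**Lemma S3.** *Let $a_1,\dots,a_P$ be independent, the two haplotypes of each block having the same law. Let $J$ and $L$ be sufficiently large, and let all stars have constant $c$.*

*(a) If every block has a $2J$-star, then $\mathcal R_n^*(\mathcal C^r,Q)\gtrsim\min(J^{-\bar r},J^P/n)$.*

*(b) Call $\mathbf j\in\{3,4,\dots\}^{\bar k}$ good if every block has a $2^{j_i}$-star for each $i$. If at least half of the indices with $\sum_ij_i=L$ are good, then $\mathcal R_n^*(\mathcal K_k,Q)\gtrsim\min(4^{-L},2^LL^{\bar k-1}/n)$.*

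*Proof.* (a) Assign half of each star to each haplotype of its block. This gives orthonormal vectors $e_{i,j}$, for $i\le P$ and $j\le J$. Let $\Pi$ now project on all of them. The $D=J^P$ points $x_{\mathbf j}=\sum_i\delta_ie_{i,j_i}$ are separated by a multiple of $J^{-1/2}$, and $\Pr(\Pi x=x_{\mathbf j})\gtrsim1/D$.

For $r\le P+1$, take

$$F_\sigma(x)=c'J^{-r/2}\sum_{\mathbf j}\sigma_{\mathbf j}\,\chi\{CJ^{1/2}(\Pi x-x_{\mathbf j})\}.$$

For large $C$ the supports are disjoint, and then $F_\sigma\in\mathcal C^r$ for small $c'$. Lemma S2 applies with $\varepsilon^2=J^{-r}$.

For $r>P+1$, take

$$F_\sigma(x)=c'J^{-1/2}\chi(\Pi x)\sum_{\mathbf j}\sigma_{\mathbf j}\prod_{i=1}^P\langle x,e_{i,j_i}\rangle.$$

By the bound on random forms, $F_\sigma\in\mathcal C^r$ for at least half of all $\sigma$. On $\{\Pi x=x_{\mathbf j}\}$, the function equals $\sigma_{\mathbf j}$ times a fixed number of order $J^{-(P+1)/2}$. The average of $\|F_\sigma\|^2$ over all signs is at most $CJ^{-1}\mathbb E|\Pi x|^{2P}\lesssim J^{-P-1}$. Lemma S2 applies with $\varepsilon^2=J^{-P-1}$.

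(b) Condition on $|a_i|^2\le1/c$ for all $i$. This event has probability at least $c^P$ and preserves independence. On it, the factor $g$ of Section S2.2 is bounded below.

Under the conditional law, a $J$-star gives $\mathbb E\langle a,v\rangle^2\ge c^2J^{-2}|v|^2$ on its span. Restricting to vectors orthogonal to the mean shows that the haplotype covariance has at least $J-1$ eigenvalues of size at least $c^2J^{-2}$.

For each good $\mathbf j$ with sum $L$, consider all tuples $\mathbf v=(v_1,\dots,v_{\bar k})$ of the following kind. The vector $v_i$ is a covariance eigenvector of the block of $a_i$, with rank in $(2^{j_i-2},2^{j_i-1}]$. The rank is odd for the first haplotype of a block and even for the second, so different positions never share a vector. There are $D\asymp2^LL^{\bar k-1}$ tuples in all. The corresponding eigenvalues satisfy $\prod_i\lambda(v_i)\gtrsim4^{-L}$. Define

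$$M_{\mathbf v}=\prod_{i\le\bar k}\langle x,v_i\rangle,\qquad Z_{\mathbf v}=\prod_{i\le\bar k}\lambda(v_i)^{-1/2}\langle a_i-\mathbb Ea_i,v_i\rangle.$$

The $Z_{\mathbf v}$ are orthonormal. Expand $x=\sum_la_l$ in $\mathbb E(M_{\mathbf v}Z_{\mathbf v'})$. A term vanishes unless each of $a_1,\dots,a_{\bar k}$ appears exactly once. Orthogonality of the eigenvectors then gives

$$\mathbb E(M_{\mathbf v}Z_{\mathbf v'})=1(\mathbf v=\mathbf v')\prod_i\lambda(v_i)^{1/2}.$$

By Bessel's inequality, $F=g\sum_{\mathbf v}t_{\mathbf v}M_{\mathbf v}$ satisfies $\|F\|^2\gtrsim4^{-L}\sum t_{\mathbf v}^2$. The power series of the kernel shows that the squared RKHS norm of $F$ is a constant times $\sum t_{\mathbf v}^2$. Thus $\mathcal K_k$ contains a $D$-dimensional $L_2(Q)$-ball of squared radius of order $4^{-L}$. Apply Lemma S2 to an inscribed cube. ∎

*Proof of Theorem 2(iii).* In each block take a complete $M$-ary tree of depth $L$, with $M=64P$. The edge above a vertex $v$ of depth $l$ carries $M^{L-l}$ SNPs, each of weight $M^{-L}$. Let $e_v$ be their normalized indicator vector. The haplotype $a_v$ is the sum of the vectors $M^{-l/2}e_{v'}$ over the vertices $v'$ on the path to $v$, where $l\ge1$ is the depth of $v'$. Subjects draw leaves independently and uniformly.

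The $M^l$ vertices of depth $l$ cover the leaves with squared radius $M^{-l}/(M-1)$, so the leaves form a 2-regular set. The vectors $e_v$ of a given depth form a star. Taking subsets gives a $J$-star with constant $1/M$ for every $J\le M^L$. For a sufficiently deep tree, Lemma S3 proves the theorem for all classes except $\mathcal C^{P+1}$.

For $\mathcal C^{P+1}$ we superimpose many scales. In each block, restrict the first haplotype to descendants of the first child of the root, and the second to descendants of the second child. For such a tuple $\mathbf v=(v_1,\dots,v_P)$ of vertices of depth $l\ge1$, put

$$x_{\mathbf v}=\sum_ia_{v_i},\qquad\chi_{\mathbf v}(x)=\chi\{M^{l/2}(x-x_{\mathbf v})\},\qquad G_{\mathbf v}(x)=\sum_{\mathbf w}\sigma_{\mathbf w}\prod_i\langle x,e_{w_i}\rangle.$$

The last sum runs over tuples of leaves below $\mathbf v$. For $l<L$, the polynomial $G_{\mathbf v}$ is homogeneous of degree $P$ in $x-x_{\mathbf v}$. For large $L$, a union bound shows that, for at least half of all $\sigma$, its form has norm at most $CM^{(L-l)/2}$ simultaneously for all $\mathbf v$ of depth $l\le L/2$. For these $\sigma$, set

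$$F_\sigma=c'M^{-L/2}\sum_{1\le l\le L/2}\ \sum_{\mathbf v\text{ of depth }l}\chi_{\mathbf v}G_{\mathbf v}.$$

Distinct centers of depth $l$ are at least $2^{1/2}M^{-l/2}$ apart, so their cutoffs have disjoint supports. A child's center is at distance $P^{1/2}M^{-(l+1)/2}$ from its parent's. By the choice of $M$, the child's support lies strictly inside the ball $|x-x_{\mathbf v}|\le M^{-l/2}/4$. The shells $M^{-l/2}/4\le|x-x_{\mathbf v}|\le M^{-l/2}/2$ are therefore disjoint over all depths.

For $j\le P+1$, the $j$th derivative of a term of depth $l$ has norm at most $Cc'M^{-l(P+1-j)/2}$. These bounds are summable in $l$ when $j\le P$. The derivative of order $P+1$ vanishes off the term's shell, so at most one term contributes at any point. Hence $F_\sigma\in\mathcal C^{P+1}$ for small $c'$.

Put $J=M^L$. At each of the $D\asymp J^P$ leaf tuples,

$$F_\sigma(x_{\mathbf w})=c'\lfloor L/2\rfloor J^{-(P+1)/2}\sigma_{\mathbf w},$$

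and $F_\sigma$ vanishes at all other genotypes in the population. Each $x_{\mathbf w}$ has probability at least $J^{-P}$. Lemma S2 gives $\mathcal R_n^*\gtrsim\min(L^2J^{-P-1},J^P/n)$. Choosing $J^{2P+1}\asymp n\log^2(en)$ completes the proof. ∎

### S5. Proof of Theorem 3

We describe one block by the ancestral recombination graph. Each pair of lineages merges at rate 1, and each lineage recombines at rate $\rho/2$ and mutates at rate $\theta/2$. The height $T_*$ of the graph has mean bounded in $N_0$ (Griffiths and Marjoram, 1997).

Following the left end of the block gives a Kingman tree $\mathcal T$. Recombinations and mutations fall on $\mathcal T$ as independent Poisson processes. We use three classical facts (Kingman, 1982; Berestycki, 2009).

- If $\Lambda(t)$ counts the lineages of $\mathcal T$ at time $t$, then $U=\sup_{t\le1}t\Lambda(t)$ is tight uniformly in $N_0$. This holds because $t\Lambda(t)\to2$ almost surely as $t\to0$ in the infinite coalescent.
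- Cutting $\mathcal T$ at the recombinations partitions the leaves as in a sample from the Poisson–Dirichlet law with parameter $\rho$.
- When a given number of lineages remain, their clade sizes in random order form a uniform composition of $N_0$.

By Jensen's inequality and stick breaking, the frequencies $f_c$ of the components in the second fact satisfy $\mathbb E\sum_cf_c^{1/6}\le C$. Two leaves in one component differ exactly at the mutations on the path joining them. Finally, each position has one ancestor at each time. Given the graph, the number of mutations younger than $t\le T_*$ that a leaf carries is therefore Poisson with mean $\theta t/2$.

*Proof of (i).* Let $Y_a(t)$ count the mutations younger than $t$ on the lineage of leaf $a$ in $\mathcal T$. Define the level of $a$ as the least integer $l\ge1$ such that

$$Y_a(t)\le l\theta t\ \text{ for all }t\ge1/\theta,\qquad Y_a(e^{-l}/\theta)=0,\qquad|a|^2\le l(1+T_*).$$

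Apply Poisson tail bounds, with a union over dyadic $t$ for the first condition. They show that the frequency $f_l'$ of level $l$ satisfies $\mathbb Ef_l'\le Ce^{-l}$.

Let a family consist of the leaves with a given component $c$ and level $l$. We bound its covering numbers for $\delta\le1$.

If $\delta^2\ge2l/\theta$, members that share an ancestor at time $\delta^2/(2l)$ are within distance $\delta$. So $2lU/\delta^2$ balls suffice.

If $\delta^2<2l/\theta$, we count distinct haplotypes. Within the family, a haplotype is determined by the most recent mutation on its lineage if that is younger than $1/\theta$, and otherwise by its ancestor at time $1/\theta$. Let $Y_l'$ count the mutations on $\mathcal T$ with ages in $[e^{-l}/\theta,1/\theta]$. The family has at most $U\theta+Y_l'$ distinct haplotypes. Since $\mathbb E(Y_l'\mid\mathcal T)\le\theta lU/2$, the variable $U'=\sum_lY_l'/(\theta l^3)$ is tight. The count is thus at most $2l(U+U'l^3)/\delta^2$.

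Consequently every family of level $l$ is $U''l^4$-regular, where $U''$ is tight uniformly in $\theta$ and $N_0$. Its frequency is at most $(f_cf_l')^{1/2}$. The haplotypes of a subject are independent, so the sum in (S3.2) is a product of $P$ factors. Each factor is at most

$$(U'')^C\sum_cf_c^{1/6}\sum_ll^{4C}(f_l')^{1/6},$$

which is tight. This proves (i).

*Proof of (ii).* Fix a small $\eta_0>0$. We show that a block has a $J$-star with probability at least $1-15\eta_0$, provided that $J_0\le J\le c_0\min(\theta,N_0)$. Here $J_0$, $c_0$ and the constant of the star depend only on $\eta_0$, $\rho$ and $P$.

Let $t_1$ and $t_2$ be the times at which $\mathcal T$ reaches $4J$ and $3J$ lineages. At least $2J$ of the $4J$ lineages take part in no merger between these times; call them untouched. We have $\mathbb Et_2\le2/(3J)$. The difference $t_2-t_1$ is a sum of $J$ independent exponentials with rates at most $8J^2$. It therefore exceeds $1/(16J)$ with probability at least $1-4/J\ge1-\eta_0$.

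Call a leaf spoiled if its lineage recombines before $t_2$ or if $|a|^2>C_1$. The expected frequency of spoiled leaves is at most $\rho/(3J)+\mathbb ET_*/(2C_1)$. This is below $\eta_0^2/2$ for large $J_0$ and $C_1$. Discard a lineage present at $t_1$ in any of three cases:

- its clade has frequency at most $\eta_0/(4J)$;
- the spoiled part of its clade has frequency above $\eta_0/(8J)$;
- it is untouched and receives fewer than $\theta/(64J)$ mutations during $(t_1,t_2)$.

On the event $t_2-t_1\ge1/(16J)$, each rule discards at most $4J\eta_0$ lineages in expectation. This follows from the uniform composition for the first rule, from Markov's inequality for the second, and from Chebyshev's inequality with $c_0$ small for the third. With probability at least $1-13\eta_0$, at least $J$ untouched lineages remain.

Choose $J$ of them. On the $j$th, select $\lceil\theta/(64J)\rceil$ mutations from $(t_1,t_2)$, and let $e_j$ be their normalized indicator vector. An unspoiled member of clade $j$ inherits the whole block along its lineage until $t_2$. Hence it satisfies $\Pi a=\delta e_j$, with $\delta^2\ge1/(64J)$. These members have frequency at least $\eta_0/(8J)$.

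For every leaf, $\theta|\Pi a|^2$ is at most the number of mutations younger than $t_2$ that it carries. With probability at least $1-\eta_0$, we have $t_2\le1/(\eta_0J)$. Poisson moments and Markov's inequality then bound the population mean of $|\Pi a|^{2P}$ by $CJ^{-P}$, outside a further event of probability $\eta_0$. This establishes the star.

For $\mathcal C^r$, apply Lemma S3(a) with $J\asymp n^{1/(\bar r+P)}=o(n^{1/2})$. For $\mathcal K_k$, choose $L$ with $8^LL^{\bar k-1}\asymp n$, so that $2^L=o(n^{1/2})$. Among the indices with sum $L$, the proportion having some $2^{j_i}<J_0$ tends to zero. Every other index fails to be good with probability at most $15PB\eta_0$. By Markov's inequality, at least half are good with probability at least $1-\eta$, once $\eta_0$ is small and $n$ is large. Lemma S3(b) completes the proof. ∎

## References

Ball, K. and A. Pajor (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, pp. 25–32. Cambridge University Press.

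Berestycki, N. (2009). Recent progress in coalescent theory. *Ensaios Matemáticos 16*, 1–193.

Bickel, P. J. and B. Li (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series 54*, 177–186.

Blanchard, G. and N. Mücke (2016). Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979.

Evans, S. N. (2000). Kingman's coalescent as a random metric space. In *Stochastic Models*, pp. 105–114. American Mathematical Society.

Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences 64*, 76–102.

Griffiths, R. C. and P. Marjoram (1997). An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, pp. 257–270. Springer.

Hamm, T. and I. Steinwart (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *The Annals of Statistics 49*, 3153–3180.

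Kingman, J. F. C. (1982). The coalescent. *Stochastic Processes and their Applications 13*, 235–248.

Kulkarni, S. R. and S. E. Posner (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory 41*, 1028–1039.

Li, T., Y. Yu, X. Wang, J. S. Marron, and H. Zhu (2024). Semi-nonparametric varying coefficients models for imaging genetics. *Statistica Sinica*, preprint SS-2024-0118, doi:10.5705/ss.202024.0118.

Lifshits, M. and W. Linde (2011). Compactness properties of weighted summation operators on trees. *Studia Mathematica 202*, 17–47.

Lin, Y. (2000). Tensor product space ANOVA models. *The Annals of Statistics 28*, 734–755.

Linial, N., S. Mendelson, G. Schechtman, and A. Shraibman (2007). Complexity measures of sign matrices. *Combinatorica 27*, 439–463.

Liu, D., X. Lin, and D. Ghosh (2007). Semiparametric regression of multidimensional genetic pathway data: least-squares kernel machines and linear mixed models. *Biometrics 63*, 1079–1088.

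Nakada, R. and M. Imaizumi (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research 21*(174), 1–38.

Pocrnic, I., D. A. L. Lourenco, Y. Masuda, and I. Misztal (2019). Accuracy of genomic BLUP when considering a genomic relationship matrix based on the number of the largest eigenvalues: a simulation study. *Genetics Selection Evolution 51*, 75.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady 4*, 240–243.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Templeton, A. R., E. Boerwinkle, and C. F. Sing (1987). A cladistic analysis of phenotypic associations with haplotypes inferred from restriction endonuclease mapping. I. *Genetics 117*, 343–351.

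Wu, M. C., S. Lee, T. Cai, Y. Li, M. Boehnke, and X. Lin (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. *The American Journal of Human Genetics 89*, 82–93.

Zhao, B. and H. Zhu (2019). Cross-trait prediction accuracy of high-dimensional ridge-type estimators in genome-wide association studies. arXiv:1911.10142.
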